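# Sharp Gain Bounds for Barrier Function-Based Adaptive Continuous Higher-Order Sliding Mode Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barrier function-based controllers of Chitour, Obeid, Laghrouche and Fridman confine a perturbed chain of $r\ge2$ integrators to a prescribed neighborhood of the origin. We determine how large their gains can become. Consider their adaptive higher order super-twisting (HOST) controller, with a constant control coefficient $\gamma\ge1$ and a perturbation of large Lipschitz constant $M$. For every admissible feedback pair, the worst-case integral gain has order at least $M^{1/|\kappa|}$, where $\kappa$ is the homogeneity degree and $1/|\kappa|>r/2$. This order is exact for unimodal pairs, which include Hong's. For some admissible pairs the gain is $\exp(\Theta(M^2))$, and none is worse. For unimodal pairs, we also allow a measurable coefficient bounded below, and show that changing one exponent gives the optimal order $M$. For their controller with a shrinking neighborhood, we find the sharp growth exponents for strongly adapted and for unimodal pairs, and we disprove the original gain estimate.

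## I. Introduction

An adaptive sliding mode controller should keep the state near the sliding set while using little more gain than the perturbation requires. Barrier function adaptation [2] meets the first requirement in the same way as funnel control [3]: the gain blows up at the boundary of a prescribed set. What is known about the second requirement depends on the controller.

(a) For discontinuous controllers of order $r$ and bounded perturbations, [4] gives an ultimate bound on the control that is linear in the size of the perturbation.

(b) For super-twisting control of order one, [5] treats a Lipschitz perturbation and a Lipschitz control coefficient bounded above and below. Its Lyapunov estimate bounds the logarithm of the gain by a quadratic function of the Lipschitz constant $M$.

(c) For continuous controllers of order $r$, Chitour, Obeid, Laghrouche and Fridman [1] give two designs. The first has a shrinking barrier and a gain that may tend to infinity. The second adapts the HOST algorithm of [6]. When the coefficient is constant and the perturbation is Lipschitz, its gains are bounded, but their size is not given.

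The fixed-gain algorithm of [6] allows a varying coefficient, provided that it is Lipschitz, has known bounds and has a ratio of extreme values close to one. We know of no earlier lower bounds on the gains in (c).

This paper gives such lower bounds, together with matching upper bounds. The HOST lower bounds are for large $M$, a fixed barrier and a constant coefficient with $\gamma\bar c\ge1$, where $\bar c\ge1$ is the proportional factor of [1].

- Exact compensation needs an integrator rate of only $M$. Yet the HOST controller of [1] has worst-case integral gain at least $cM^{1/|\kappa|}$ for **every** admissible pair. For the pair simulated in [1], the exact order is $M^6$.
- For some admissible pairs this gain is $\exp(\Theta(M^2))$, which is the largest possible order. The perturbation accelerates the state between two walls, much as in the Fermi–Ulam model [8].
- For unimodal pairs (Definition 2), the gains stay bounded for every measurable, locally bounded coefficient $\gamma\ge\gamma_m>0$ if the perturbation, divided by $\gamma$, is Lipschitz plus bounded. Among continuous perturbations, this class cannot be enlarged. A retuning makes the worst case over $\gamma$ optimal, up to a constant factor, for each continuous perturbation.
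- For the first design, the gain has order $N$ for unimodal pairs and can have order $N^{1+\gamma_r}$ for strongly adapted pairs, where $N$ is the normalized size of the perturbation. The latter example contradicts the estimate in [1, Theorem 1(iii)].

Sections II and III state the problem and collect preliminaries. Section IV treats the first design, Section V treats the HOST design, and Section VI concludes.

## II. Problem statement

Let $r\ge2$ and consider

$$\dot z_i=z_{i+1}\quad(i<r),\qquad \dot z_r=\gamma(t)u+\phi(t).\tag{1}$$

Throughout, $\gamma$ and $\phi$ are measurable and locally bounded, $\gamma\ge\gamma_m>0$, and $\psi=\phi/\gamma$. The two cases of [1] are as follows.

**Case 1:** $|\phi|\le\phi_M\tilde\phi$, where $\tilde\phi\ge1$ is known, continuous and non-decreasing.

**Case 2:** $\gamma\equiv\gamma_m$ and $|\dot\psi|\le M$.

The controller does not know $\gamma_m$, $\phi_M$ or $M$. We seek the worst-case size of its gains, and the extent to which Case 2 can be widened.

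Trajectories are maximal Carathéodory solutions, which need not be unique. Upper bounds hold for all of them. The positive constants $c,C$ may change from line to line. They depend only on the feedback pair, the controller parameters, $\gamma_m$ and $\phi_M$, unless stated otherwise.

## III. Preliminaries

Fix $\kappa\in(-1,0)$ and $p\in(0,2)$ such that $p_i=p+(i-1)\kappa$ is positive for $i\le r+1$. In particular, $1/|\kappa|>r/2$. Homogeneity refers to the dilations $\delta_\eta(z)=(\eta^{p_i}z_i)_{i\le r}$. Write $z=(z',z_r)$ and $\lfloor x\rceil^\alpha=|x|^\alpha\operatorname{sgn}x$. For a function $V$, set

$$s=\partial_rV,\qquad g=\sum_{i<r}z_{i+1}\partial_iV,$$

so that $\dot V=g+s\dot z_r$ along (1).

**Definition 1** ([1]). Let $V$ be $C^1$, positive definite and homogeneous of degree 2. Let $u_r$ be continuous and homogeneous of degree $p_{r+1}$. Then $(V,u_r)$ is an *adapted homogeneous feedback pair* (AHFP) if, for some $c_r>0$,

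$$g+u_rs\le-c_rV^{1+\kappa/2},\qquad u_rs\le0.\tag{2}$$

It is *strongly adapted* (sAHFP) if $u_r=-l_r\lfloor s\rceil^{\gamma_r}$, where $l_r>0$ and $\gamma_r=p_{r+1}/(2-p_r)$.

**Definition 2.** An AHFP is *unimodal* if $s(z',\cdot)$ has exactly one zero for each $z'$, and $u_r\ne0$ wherever $s\neq0$.

Hong's pair [7], with its Lyapunov function raised to degree 2, is unimodal. Indeed, both $s$ and $-u_r$ have the sign of $z_r-v_{r-1}(z')$, where $v_{r-1}$ is the last virtual control.

The following standard domination argument will be used to build examples.

**Lemma 1.** Let $V$ be $C^1$, positive definite and homogeneous of degree 2. Let $h$ be continuous and homogeneous of degree $p_{r+1}$, with $hs\le0$. If $g<0$ at every $z\ne0$ where $hs=0$, then $(V,l_rh)$ is an AHFP for large $l_r$.

*Proof.* On the compact set $\{V=1,\ g\ge0\}$, the function $hs$ is bounded above by a negative constant. Hence $g+l_rhs<0$ on $\{V=1\}$ for large $l_r$, and homogeneity gives (2). ∎

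A *barrier level* is a positive, non-increasing $C^1$ function $\mu$ with

$$\dot\mu>-\tfrac{c_r}2\mu^{1+\kappa/2}.\tag{3}$$

Both controllers of [1] begin with a reaching phase $u=l(t)u_r$, where $l$ is positive and continuous. This phase ends at the first time $\bar t$ at which $V\le\mu/2$. The barrier phase follows.

**Lemma 2.** Let the pair be unimodal.

(a) There are $\lambda\in(1/2,1)$ and $\sigma>0$ with the following property, whatever the input. If $V\le\mu/2$ at time $\bar t$ and $V<\mu$ on $[\bar t,T)$, then on this interval

$$V\ge\lambda\mu\ \Longrightarrow\ |s|\ge\sigma\mu^{1-p_r/2}\ \text{ and }\ |u_r|\ge\sigma\mu^{p_{r+1}/2}.$$

(b) If $l/(1+|\psi|\mu^{-p_{r+1}/2})\to\infty$, then $\bar t$ is finite.

*Proof.* Let $W(z')=\min_xV(z',x)$. The minimizer is the unique zero of $s(z',\cdot)$. By Danskin's theorem [9], $W$ is $C^1$ and its gradient is $\nabla_{z'}V$ evaluated at the minimizer. The derivative $\dot W=\sum_{i<r}z_{i+1}\partial_iW$ is a continuous homogeneous function of $z$ and does not involve the input.

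Where $W=V$, we have $s=0$ and $\dot W=g\le-c_rW^{1+\kappa/2}$. By compactness and homogeneity, there is $\lambda\in(1/\sqrt2,1)$ such that

$$\dot W\le-\tfrac{c_r}2W^{1+\kappa/2}\quad\text{on }\{W\ge\lambda^2V\},\tag{4}$$

$$|s|\ge cV^{1-p_r/2},\quad|u_r|\ge cV^{p_{r+1}/2}\quad\text{on }\{W\le\lambda V\}.\tag{5}$$

(a) If $W\ge\lambda^2\mu$, then (4), $W\le\mu$ and (3) give $\dot W/W\le-\frac{c_r}2\mu^{\kappa/2}<\dot\mu/\mu$. Hence $W\le\lambda^2\mu$ on $[\bar t,T)$. When $V\ge\lambda\mu$, it follows that $W\le\lambda V$, and (5) applies.

(b) There is no finite escape, since $|u_r|\le C(1+|z|)$. Suppose that $V>\mu/2$ for all $t$. For large $t$, (5) gives

$$\dot V=g+\gamma s(lu_r+\psi)\le-V^{1+\kappa/2}\quad\text{whenever }W\le\lambda V.$$

Together with (4), this shows that $Y=\max\{W,\lambda V\}$ eventually satisfies $\dot Y\le-cY^{1+\kappa/2}$ almost everywhere. Then $Y$ vanishes in finite time, a contradiction. ∎

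From now on, all statements concern the barrier phase.

## IV. Case 1

### A. Adaptive controller and gain bounds

Let $\mu<1$ be a barrier level. The first controller of [1] is

$$u=Lu_r,\qquad L=\bar c\,(1-V/\mu)^{-\theta},\qquad\theta=\gamma_r(1+\kappa/2).\tag{6}$$

The factor $\bar c$ is fixed at the end of the reaching phase, and we regard it as a parameter. Define the non-decreasing function

$$N=\tilde\phi\,\mu^{-p_{r+1}/2}\ge1.$$

Since $\theta=(1+\gamma_r)p_{r+1}/2$, we have $N^{1+\gamma_r}=\tilde\phi^{1+\gamma_r}\mu^{-\theta}$.

**Theorem 1.** Consider (1) and (6) in Case 1.

(i) For every sAHFP, trajectories are global and $\limsup L/N^{1+\gamma_r}\le C$.

(ii) For every unimodal pair, trajectories are global and $\limsup L/N\le C$.

(iii) For every AHFP, if $\gamma\equiv\gamma_m$ and $\phi=\tilde\phi$, then every global trajectory has $\limsup L/N\ge c$.

(iv) For all weights that admit an AHFP, there is an sAHFP with the following property. Suppose that $\gamma\equiv\gamma_m$, $\gamma_m\bar c\ge1$, $N\to\infty$ and $\sup_t\tilde\phi(t+1)/\tilde\phi(t)<\infty$. Then there are a perturbation with $|\phi|\le\tilde\phi$ and a trajectory from the origin such that $\limsup L/N^{1+\gamma_r}>0$.

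**Remark 1.** The estimate in [1, Theorem 1(iii)] amounts to $L=O(\tilde\phi^{1+\theta}\mu^{-\theta})$. Since $\theta<\gamma_r$, part (iv) disproves it, for instance with $\tilde\phi=1+4t$. Part (i) is the argument of [1, Lemma 3] with the power of $\tilde\phi$ corrected. The invariance of the barrier is unaffected.

### B. Proof of Theorem 1(i)–(iii)

Put $X=V/\mu$ and $x=\delta_{\mu^{-1/2}}(z)$. Homogeneity and (3) give

$$\mu^{-\kappa/2}\dot X\le g(x)+\tfrac{c_r}2X+\gamma_mLu_r(x)s(x)+\phi_MN|s(x)|.\tag{7}$$

For an sAHFP and $X\ge1/2$, the right-hand side is at most

$$-\tfrac{c_r}4-(\gamma_mL-1)l_r|s(x)|^{1+\gamma_r}+\phi_MN|s(x)|.$$

Young's inequality bounds the last term by $c_r/8+CN^{1+\gamma_r}|s(x)|^{1+\gamma_r}$. For a unimodal pair and $X\ge\lambda$, Lemma 2 gives $|s(x)|\ge\sigma$ and bounds the right-hand side of (7) by $C-|s(x)|(\gamma_m\sigma L-\phi_MN)$.

Thus $\dot X\le-c$ whenever $L\ge CN^e$, with $e=1+\gamma_r$ in the first case and $e=1$ in the second. Now $L$ increases with $X$, and $N$ is non-decreasing. Therefore $L(t)\le\max\{L(\bar t),CN(t)^e\}$, so the trajectory is global. Moreover, the inequality $L\le CN^e$ is reached within time $1/c$ and then persists. This proves (i) and (ii).

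For (iii), note that $|u_r|\le C\mu^{p_{r+1}/2}$. If eventually $L\le cN$ with $c$ small, then $\dot z_r\ge\tilde\phi/2\ge1/2$. This is impossible, since $z$ is bounded. ∎

### C. An example: proof of Theorem 1(iv)

We create a point of the barrier at which $s$ vanishes to high order, and drive the state toward it.

*Step 1: the pair.* Take an AHFP with Lyapunov function $V_0$. On $\{z_{r-1}<0\}$, use the coordinates

$$\rho=-z_{r-1},\qquad\zeta_i=z_i\rho^{-p_i/p_{r-1}}\ \ (i\le r-2),\qquad y=z_r\rho^{-p_r/p_{r-1}}.$$

There is no $\zeta$ if $r=2$. In these coordinates $V_0=\rho^{2/p_{r-1}}f_0(\zeta,y)$.

Euler's relation gives $\partial_rV_0(e_r)>0$, where $e_i$ denotes the canonical basis. Hence $f_0(0,y)\to\infty$ as $y\to\infty$, and $\partial_yf_0(0,y)>0$ for large $y$. Choose $y_*>0$ so large that

$$\partial_yf_0(0,y_*)>0,\qquad f_0(0,y)<f_*:=f_0(0,y_*)\quad\text{for }0\le y<y_*,$$

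and put $\rho_*=f_*^{-p_{r-1}/2}$. Enlarging $y_*$ makes $\rho_*$ as small as we wish. By controllability, we may thus assume that every point near $-\rho_*e_{r-1}$ is reached from the origin in unit time, inside $\{V_0\le1/4\}$, with uniformly bounded $\dot z_r$.

Fix an odd integer $n\ge2/|\kappa|$ and set

$$f=(1-\chi)f_0+\chi\,\big(f_*+(y-y_*)^n\big),\qquad\chi=\chi_1(\zeta)\chi_2(y).$$

Here $\chi_1$ and $\chi_2$ are smooth cutoffs with values in $[0,1]$, equal to one near $0$ and $y_*$ respectively, and $(y-y_*)\chi_2'\le0$. Choose the support of $\chi_2$, and then that of $\chi_1$, so small that:

- $\partial_yf_0>0$ and $f_0/2\le f\le2f_0$ on the support of $\chi$;
- $E:=f_0-f_*-(y-y_*)^n$ has the sign of $y-y_*$ wherever $\chi_1\chi_2'\ne0$.

On the support of $\chi$,

$$\partial_yf=(1-\chi)\partial_yf_0+n\chi(y-y_*)^{n-1}-\chi_1\chi_2'E$$

is a sum of non-negative terms. It vanishes only where $\chi=1$ and $y=y_*$. At such points $\nabla\chi=0$, and hence $\nabla f=0$.

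Let $V=\rho^{2/p_{r-1}}f$ on $\{z_{r-1}<0\}$ and $V=V_0$ elsewhere. At the new zeros of $s$, the gradient of $V$ is a negative multiple of $e_{r-1}$ and $z_r>0$, so $g<0$. At the other zeros $z\neq0$ of $s$, we have $g<0$ by (2). Lemma 1 with $h=-\lfloor s\rceil^{\gamma_r}$ gives an sAHFP.

*Step 2: a path.* We claim that for each large $A$ there is a trajectory $x:[0,T_A]\to\{V<1\}$ of the pure chain of integrators, with $T_A\le2$ and $x(0)=0$, such that

$$|\dot x_r|+(1-V)^{-\theta}|u_r|\le CA,\qquad\big(1-V(x(T_A))\big)^{-\theta}=A^{1+\gamma_r}.\tag{8}$$

Let $z^*$ have coordinates $(\rho_*,0,y_*)$, so that $V(z^*)=1$. The segment $S=\{(z^{*\prime},\tau):0\le\tau<z_r^*\}$ lies in $\{V<1\}$. Write $q=y_*-y$. Near $z^*$ we have $s\asymp q^{n-1}$.

Choose the end point by

$$\zeta=0,\qquad q=q_A:=KA^{-1/(n-1)},\qquad1-V=d_A:=A^{-(1+\gamma_r)/\theta},$$

where $K$ is a large constant. This point tends to $z^*$ as $A\to\infty$. Integrate backward from it with $\dot x_r=A$ until $x_r=0$. Along this arc, $x'$ changes by $O(1/A)$ and $\dot y\asymp A$.

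Fix a small $q_0>0$. On the part of the arc where $q_A\le q\le q_0$, we have $\dot V=g+As\ge cAq^{n-1}$ if $K$ is large. Hence

$$1-V\ge d_A+c(q^n-q_A^n).$$

For $q\le2q_A$, this gives $(1-V)^{-\theta}|u_r|\le CA^{1+\gamma_r}A^{-\gamma_r}=CA$. For $2q_A\le q\le q_0$, it gives

$$(1-V)^{-\theta}|u_r|\le Cq^{(n-1)\gamma_r-n\theta}=Cq^{\gamma_r(n|\kappa|/2-1)}\le C.$$

The rest of the arc converges to a compact subset of $S$, so there $1-V\ge c$. The initial point of the arc tends to $-\rho_*e_{r-1}$ and can be reached from the origin inside $\{V\le1/2\}$. This proves (8).

*Step 3: the perturbation.* Take a large time $t_j$, put $m=\mu(t_j)<1$, and set

$$z(t)=\delta_{m^{1/2}}\Big(x\big(T_A+m^{\kappa/2}(t-t_j)\big)\Big).$$

This path starts at the origin no earlier than $t_j-2$, and ends at $t_j$. Since $\mu\ge m$ during that time, $L\le\bar c(1-V(x))^{-\theta}$, with equality at $t_j$.

The path solves (1) and (6) with $\phi:=\dot z_r-\gamma Lu_r$, and (8) gives $|\phi|\le C_0Am^{p_{r+1}/2}$. Take $A=\tilde\phi(t_j-2)m^{-p_{r+1}/2}/C_0$. Then $|\phi|\le\tilde\phi$, and $A$ is at least a fixed multiple of $N(t_j)$, while $L(t_j)=\bar cA^{1+\gamma_r}$.

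After $t_j$, set $\phi=0$. Since $\gamma L\ge1$, (2) and (3) show that the state stays inside the barrier and returns to the origin in finite time. Repeating the construction along a sequence $t_j\to\infty$ proves (iv). ∎

## V. Case 2

### A. Adaptive controller and gain bounds

Now $\mu\equiv\varepsilon$. With $\Lambda=\varepsilon/(\varepsilon-V)$ and exponents $a,b>0$, consider

$$u=L_1u_r+\xi,\qquad\dot\xi=-L_2s,\qquad L_1=\bar c\Lambda^a,\qquad L_2=\Lambda^b.\tag{9}$$

The controller of [1] has $a=|\kappa|/2$ and $b=1$. Other exponents are suggested in [1, Remark 8].

Let $\mathcal G(M)$ be the supremum of $\limsup_{t\to\infty}L_2$ over all perturbations of Case 2 and all trajectories. We set $\mathcal G(M)=\infty$ if some trajectory is not global.

**Theorem 2.** Let $\gamma\equiv\gamma_m$ with $\gamma_m\bar c\ge1$. The following hold for all large $M$.

(i) For every AHFP and all $a,b>0$,

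$$\mathcal G(M)\ge cM^\nu,\qquad\nu=\max\Big\{1,\ \frac b{\max\{2a,\,b-1\}}\Big\}.$$

(ii) For every AHFP, if $b=1$ and $a\le1/2$, then $\mathcal G(M)\le e^{CM^2}$.

(iii) If $b=1$ and $u_r$ vanishes near $\pm e_r$, then $\mathcal G(M)\ge e^{cM^2}$. Such pairs exist for all weights that admit an AHFP.

The next result no longer requires $\gamma$ to be constant, continuous or globally bounded.

**Theorem 3.** Let the pair be unimodal and let $b<1+2a$. For all $\gamma$ and $\phi$ as in Section II, every trajectory of (1) and (9) is global, with $V<\varepsilon$. Suppose also that, for large $t$, we have $\psi=\psi_0+\psi_1$ with $|\psi_0|\le D$ and $\psi_1$ Lipschitz with constant $M$. Then

$$\limsup_{t\to\infty}L_2\le C\big(1+D^{b/a}+M^{b/(2a)}+M\big),\tag{10}$$

where $C$ is independent of $D$ and $M$.

To state a converse, fix $\beta>0$ and define a variant of Peetre's $K$-functional [10]:

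$$K_\beta(\psi)=\inf\big\{K\ge1:\ \psi=\psi_0+\psi_1,\ |\psi_0|\le K^\beta,\ |\dot\psi_1|\le K\text{ for large }t\big\}.$$

Here $\psi_1$ is locally absolutely continuous, and $\inf\emptyset=\infty$.

**Proposition 1.** For every continuous $\psi$, there is a piecewise constant, locally bounded $\gamma\ge\gamma_m$ with the following property. Let $\phi=\gamma\psi$, and let $u=v+\xi$ be any input that keeps $z_r$ bounded, with $\xi$ locally absolutely continuous. If $K\ge1$, and $|v|\le K^\beta$ and $|\dot\xi|\le K$ for large $t$, then $K\ge K_\beta(\psi)$.

The input here may be chosen with full knowledge of $\gamma$ and $\psi$.

**Corollary 1.** Let the pair be unimodal and let $b<1+2a$.

(a) If $\gamma_m\bar c\ge1$, then $\mathcal G(M)\asymp M^{\max\{1,\,b/(2a)\}}$ for large $M$. For the exponents of [1], this is $M^{1/|\kappa|}$.

(b) For continuous $\psi$, the gains are bounded for every $\gamma\ge\gamma_m$ if and only if $\psi$ is the sum of a bounded function and a globally Lipschitz function.

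(c) If $b\le2a$, then for every continuous $\psi$,

$$cK_{a/b}(\psi)\le\sup\,\limsup_{t\to\infty}L_2\le CK_{a/b}(\psi),$$

where the supremum is over all $\gamma\ge\gamma_m$ and all trajectories.

**Remark 2.** In Theorem 2(i), $\nu>1$ exactly when $b>2a$. So, among power laws, linear growth requires $L_1$ to be at least of order $\sqrt{L_2}$. The borderline is the usual super-twisting tuning, used at order one in [5]. By (c) and Proposition 1, replacing $L_1=\bar c\Lambda^{|\kappa|/2}$ in [1] by $L_1=\bar c\Lambda^{1/2}$ is optimal up to a constant factor for unimodal pairs.

### B. Proof of Theorem 2

Let $R=\max_{V\le\varepsilon}|z|$ and $U=\int_0^V\big(\varepsilon/(\varepsilon-v)\big)^b\,dv$. Then $\dot U=L_2\dot V$. Moreover,

$$U\le\varepsilon\ln\Lambda\ \ \text{if }b\le1,\qquad U\le C\Lambda^{b-1}\ \ \text{if }b>1,\tag{11}$$

with $U=\varepsilon\ln\Lambda$ when $b=1$. Put $w=\xi+\psi$ and $F=U+\gamma w^2/2$. Since $\gamma$ is constant,

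$$\dot z_r=\gamma(L_1u_r+w),\qquad\dot w=-L_2s+\dot\psi,$$

$$\dot F=L_2(g+\gamma L_1u_rs)+\gamma w\dot\psi.\tag{12}$$

The energy $F$ and the use of a cross term $wz_r$ come from [1] and [6]. We use $H=F-kwz_r$ in two ways. A small $k$ gives the upper bound, and a large $k$ gives the exponential lower bound.

**Proof of (ii).** By (2) and (12), $\dot F\le-c\Lambda+C+\gamma M|w|$. Since $\Lambda^{2a}\le\Lambda$,

$$\tfrac d{dt}(wz_r)=\gamma w^2+\gamma wL_1u_r-\Lambda sz_r+z_r\dot\psi\ge\tfrac\gamma2w^2-C\Lambda-RM.$$

For small $k>0$ and $M\ge1$, it follows that

$$\dot H\le-c(\Lambda+w^2)+CM^2\le-cH+CM^2.$$

Also $F\le2H+C$. Hence trajectories are global and $\limsup(\ln\Lambda+w^2)\le CM^2$. ∎

For the lower bounds we may assume $\mathcal G(M)<\infty$. Then all trajectories in Case 2 are global and have bounded gains.

At $z'=0$, Euler's relation reads $p_rz_rs=2V$. So there are $d_0,\sigma_0>0$ such that

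$$z_rs\ge\sigma_0\quad\text{on }\ \mathcal C=\{|z'|\le d_0,\ \varepsilon/2\le V\le\varepsilon\}.\tag{13}$$

Call a state *nearly at rest* if $V\le\varepsilon/4$, $|w|\le1$ and $|z'|\le d_0/2$. From such a state, the trajectory stays in the slab $|z'|\le d_0$ for the time $\tau=d_0/(2R)$, whatever the perturbation.

**Lemma 3.** If $\psi$ is constant from some time on, then $(z,w)\to0$.

*Proof.* Since $\gamma L_1\ge1$, (12) gives $\dot F\le-c_rV^{1+\kappa/2}$. So $w$ and $\dot z$ are bounded, and Barbalat's lemma gives $z\to0$. As $F$ converges, so does $w$. Its limit is zero because $z_r$ is bounded. ∎

It therefore suffices to produce one large value of $L_2$ starting from a state nearly at rest. We then freeze $\psi$, wait at least one time unit and until the state is again nearly at rest, and repeat.

**Lemma 4.** There is $\eta>0$ with the following property for large $M$. Start nearly at rest at time $0$, and let $\dot\psi=M$ up to $t_1=\eta M^{-1/2}$. Then $\frac\eta2\sqrt M\le w(t_1)\le2\eta\sqrt M$.

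*Proof.* While $V\le\varepsilon/2$, we have $|\dot w-M|\le C$ and $|\dot V|\le C(1+Mt)$. Thus $V$ increases by at most $C(t_1+\eta^2)$. This is less than $\varepsilon/4$ for small $\eta$ and large $M$. The estimate on $\dot w$ therefore holds up to $t_1$. ∎

**Lemma 5.** Let $|w(t_1)|=A$, with $A$ large. Suppose that $\psi$ is constant and $|z'|\le d_0$ on $I=[t_1,\,t_1+9R/(\gamma A)]$. Then, at some time in $I$,

$$L_1|u_r|\ge A/4\qquad\text{or}\qquad U\ge\gamma A^2/32.$$

*Proof.* Suppose not, and take $w(t_1)=A$; the other sign is treated in the same way. As long as $w\ge A/2$, we have $\dot z_r\ge\gamma A/4$.

In $\mathcal C^+=\mathcal C\cap\{z_r>0\}$, (13) then gives $\dot V\ge\gamma As/8>0$. So the trajectory stays in $\mathcal C^+$ once it enters, and there

$$-\dot w=L_2s\le\frac{8\dot U}{\gamma A}.$$

Before it enters, either $V<\varepsilon/2$ or $s<0$, so $-\dot w\le C$. Consequently $w\ge A-C/A-A/4>A/2$.

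The inequality $w\ge A/2$ thus persists on all of $I$. Then $z_r$ increases by at least $9R/4>2R$, which is impossible. ∎

**Proof of (i).** Apply Lemma 4, freeze $\psi$, and apply Lemma 5. This takes time $O(M^{-1/2})<\tau$. By (11), at some instant $\Lambda^{\max\{2a,b-1\}}\ge cM$. Hence $\mathcal G(M)\ge cM^{b/\max\{2a,b-1\}}$.

For the bound $cM$, take $\psi=Mt$. If eventually $L_2|s|\le M/2$, then $w\to\infty$ while $L_1$ is bounded. This forces $z_r\to\infty$, a contradiction. ∎

**Proof of the bound in (iii).** By homogeneity, we can shrink $d_0$ so that $u_r=0$ on $\mathcal C$. In the slab we then have

$$|L_1u_r|\le C,\qquad\Lambda z_rs\ge\sigma_0\Lambda-C.$$

After the ramp of Lemma 4, generate the perturbation by $\dot\psi=M\operatorname{sat}(w)$, where $\operatorname{sat}$ is the unit saturation. A solution exists by Peano's theorem, and it defines an $M$-Lipschitz function $\psi$. Along it,

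$$\dot F\ge-C_1\Lambda+\gamma M(|w|-1),\qquad\tfrac d{dt}(wz_r)\le2\gamma w^2-\sigma_0\Lambda+CM.$$

Take $k=(C_1+1)/\sigma_0$. Then

$$\dot H\ge\Lambda+\gamma M|w|-2k\gamma w^2-CM.\tag{14}$$

We claim that $F\ge cM^2$ at some time $t_2\in[t_1,\tau/2]$. This is clear if $|w|$ reaches $M/(4k)$. Otherwise, (14) gives

$$\dot H\ge\Lambda+\tfrac\gamma2M|w|-CM\quad\text{on }[t_1,\tau/2].\tag{15}$$

Since $|H-F|\le C\sqrt F$, Lemma 4 gives $H(t_1)>\sqrt M$. Moreover, $H/2\le F\le2H$ as long as $H\ge\sqrt M$. At any such time, one of two things happens.

- If $\gamma w^2\ge F$, then $M|w|\ge cM\sqrt F$.
- If $\gamma w^2<F$, then $\Lambda\ge e^{F/(2\varepsilon)}\ge4F^3\ge MF$.

In both cases (15) gives $\dot H\ge cM\sqrt H$ for large $M$. So $H$ increases, and $\sqrt{H(\tau/2)}\ge cM$. This proves the claim.

At $t_2$, either $\ln\Lambda\ge cM^2$ or $|w|\ge cM$. In the second case, freeze $\psi$ and apply Lemma 5, which takes time $O(1/M)<\tau/2$. Its first alternative is excluded, because $|L_1u_r|\le C$. Hence $\varepsilon\ln\Lambda=U\ge cM^2$ at some instant. ∎

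The existence of the pairs in (iii) is proved in Section V-E.

**Remark 3.** The superlinear peaks above occur in $\mathcal C$, where $|s|\ge\sigma_0/R$. The lower bounds thus also hold for the integrator rate $|\dot\xi|$. They do not come from a large gain multiplying a small signal.

### C. Proof of Theorem 3

The energy identity (12) is no longer available. We show instead that a large compensation error carries the state quickly to one wall, and holds it there until the error has been reduced.

Suppose that $\psi=\psi_0+\psi_1$ as in the theorem for all $t\ge t_0\geq\bar t$, and redefine $w=\xi+\psi_1$. Then

$$\dot z_r=\gamma(L_1u_r+w+\psi_0),\qquad\dot w=-L_2s+\dot\psi_1.$$

By Lemma 2(a), there are constants $\Lambda_0,\sigma_1>0$ such that, along the trajectory,

$$\Lambda\ge\Lambda_0\ \Longrightarrow\ |s|\ge\sigma_1,\quad|u_r|\ge\sigma_1,\quad u_rs<0.\tag{16}$$

Set $B_*=K(1+D+M^{1/2}+M^{a/b})$. The constant $K$ is independent of $D$ and $M$, and is taken large enough for the estimates below. For $B\ge B_*$, let $\mathcal P(B)$ denote the property

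$$|w|\le B\quad\text{and}\quad L_1\le3B/\sigma_1.$$

**Lemma 6.** While $|w|\le B$, the inequality $L_1\le3B/\sigma_1$ is reached within time $\varepsilon$ and then persists.

*Proof.* If $L_1\ge3B/\sigma_1$, then (16) applies and

$$\dot V\le g-\gamma|s|(3B-B-D)\le C-\gamma_m\sigma_1B\le-1.\qquad∎$$

**Lemma 7.** Suppose that $\mathcal P(B)$ holds and $|w|\ge B/4$ on $[t_1,t_2]$. With $T_B=16R/(\gamma_mB)$,

$$|w(t_2)|\le|w(t_1)|+B/8-cB^{b/a}\max\{0,\ t_2-t_1-T_B\}.$$

*Proof.* Take $w>0$; the other sign is treated in the same way. Define $\Lambda_B$ by $\bar c\Lambda_B^a\max_{V\le\varepsilon}|u_r|=B/16$. For large $K$, we have $\Lambda_B>\Lambda_0$ and $D\le B/16$. Let

$$Z_+=\{\Lambda\ge\Lambda_B,\ s>0\},\qquad Z_-=\{\Lambda>\Lambda_0,\ s<0\}.$$

Outside $Z_+$ we have $L_1u_r\ge-B/16$, and hence

$$\dot z_r\ge\gamma_mB/8.\tag{17}$$

If in addition $\Lambda\ge\Lambda_0$, then (16) shows that $\dot V$ has the sign of $s$, with

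$$|\dot V|\ge\gamma_mB|s|/16.\tag{18}$$

By (16), $s$ cannot change sign while $\Lambda\ge\Lambda_0$. It follows from (18) that the trajectory cannot leave $Z_+$ and cannot enter $Z_-$. By (17), it spends at most time $T_B$ before entering $Z_+$.

We next bound the increase of $w$ before that entry. The times in $Z_-$ form an initial interval, on which (18) gives

$$\dot\xi=L_2|s|\le-\frac{16\,\dot U}{\gamma_mB}.$$

At all other times $\dot\xi\le C$. The increase of $w$ is therefore at most

$$\frac{16\,U(t_1)}{\gamma_mB}+(C+M)T_B.$$

Since $\Lambda(t_1)^a\le CB$ and $b-1<2a$, (11) gives $U(t_1)=o(B^2)$. Also $M\le B^2/K^2$. So the increase is at most $B/8$ for large $K$.

Finally, in $Z_+$ we have $\dot w\le-\sigma_1\Lambda_B^b+M\le-cB^{b/a}$, because $M\le(B/K)^{b/a}$. ∎

Choose $B\ge B_*$ such that $|w(t_0)|\le B/4$ and $L_1(t_0)\le3B/\sigma_1$. Suppose that $|w|$ reaches $B$ for a first time. Lemma 6 gives $\mathcal P(B)$ up to that time. Lemma 7, applied from the last earlier time at which $|w|=B/4$, then gives $B\le3B/8$. This is absurd. So $\mathcal P(B)$ holds on the whole interval of existence, and the trajectory is global.

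On any bounded interval, the same argument applies with $\psi_0=\psi$ and $\psi_1=0$. This proves global existence for every locally bounded $\psi$.

Now suppose that $\mathcal P(B)$ holds for large $t$, with $B\ge2B_*$. By Lemma 7, $|w|$ cannot remain above $B/4$ forever. Once it has dropped to $B/4$, it never exceeds $3B/8$. Lemma 6 then shows that $\mathcal P(B/2)$ holds for large $t$.

After finitely many halvings, we obtain $\limsup L_1\le6B_*/\sigma_1$. Since $L_2=(L_1/\bar c)^{b/a}$, this gives (10). ∎

### D. Proofs of Proposition 1 and Corollary 1

For each integer $j\ge1$, choose $h_j\in(0,1/j]$ such that $\psi$ oscillates by at most $1/j$ on every subinterval of $[j,j+1]$ of length $h_j$. Set $\gamma=\gamma_m+j/h_j$ on $[j,j+1)$, and $\gamma=\gamma_m$ on $[0,1)$.

Every $t\in[j,j+1]$ lies in such a subinterval $I$. Since $z_r$ is bounded,

$$\Big|\frac1{h_j}\int_I(v+\xi+\psi)\Big|\le\frac{2\sup|z_r|}{j}.$$

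For large $j$, the function $\xi+\psi$ oscillates by at most $(K+1)/j$ on $I$. Hence $\limsup|\psi+\xi|\le K^\beta$. The decomposition $\psi_0=\psi+\xi$, $\psi_1=-\xi$ shows that $K_\beta(\psi)\le K$. This proves Proposition 1.

Part (a) of Corollary 1 follows from Theorem 2(i) and from (10) with $D=0$. For the controller (9), we have $|L_1u_r|\le CL_2^{a/b}$ and $|\dot\xi|\le CL_2$. Proposition 1 with $\beta=a/b$ therefore gives the necessity in (b) and the lower bound in (c). The remaining assertions follow from (10), taking $D=K^{a/b}$ and $M=K$ in (c). ∎

### E. An example

It remains to construct the pairs in Theorem 2(iii). Take any AHFP with Lyapunov function $V_0$. For $z_r\ne0$, put $\zeta_i=z_i|z_r|^{-p_i/p_r}$ for $i<r$. Let $\chi$ be a smooth, compactly supported function equal to one near the origin of $\mathbb R^{r-1}$, and define

$$V=V_0-K\lfloor z_r\rceil^{2/p_r}\,\zeta_{r-1}\,\chi(\zeta/\eta),$$

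with $V=V_0$ on $\{z_r=0\}$. This function is homogeneous of degree 2 and $C^1$ away from the origin. It is also $C^1$ at the origin, because all $p_i<2$.

The correction lowers $g(\pm e_r)$ by exactly $K$, whatever $\eta$ is. Fix $K$ so that $g(\pm e_r)<0$.

The correction is $O(\eta)|z_r|^{2/p_r}$, and its derivative in $z_r$ is $O(\eta)|z_r|^{2/p_r-1}$. On its support, for small $\eta$, we have

$$V_0\ge c|z_r|^{2/p_r},\qquad|\partial_rV_0|\ge c|z_r|^{2/p_r-1}.$$

So for small $\eta$, the function $V$ is positive definite, $s$ has the same zeros as $\partial_rV_0$, and $\nabla V=\nabla V_0$ at those zeros. In particular, $g<0$ at each such zero $z\ne0$.

Let $\vartheta\ge0$ be continuous away from the origin and homogeneous of degree zero. Choose it to vanish exactly on a small closed, dilation-invariant neighborhood of the punctured $z_r$-axis on which $g<0$. Lemma 1 with $h=-\vartheta\lfloor s\rceil^{\gamma_r}$ gives an AHFP whose feedback vanishes near $\pm e_r$. This completes the proof of Theorem 2. ∎

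Starting from Hong's pair, the ratio $V/V_0$ can be made uniformly as close to one as we wish. The new pair still has exactly one zero of $s$ on each line parallel to $e_r$. Only the second condition of Definition 2 fails, and with the exponents of [1] the gain rises from $M^{1/|\kappa|}$ to $\exp(\Theta(M^2))$.

## VI. Conclusion

For a constant coefficient with $\gamma\bar c\ge1$, the worst-case integral gain of the adaptive HOST controller of [1] lies between the orders $M^{1/|\kappa|}$ and $\exp(\Theta(M^2))$, and both extremes occur. For unimodal pairs, the coefficient need not be constant, and the tuning $L_1\propto\sqrt{L_2}$ gives the optimal order. For the shrinking barrier, the sharp exponents of $N$ are $1$ for unimodal pairs and $1+\gamma_r$ for the class of strongly adapted pairs.

Three questions remain open here: the exact HOST exponent for strongly adapted pairs that are not unimodal, upper bounds when $b\ge1+2a$, and optimality for individual perturbations when an upper bound on $\gamma$ is imposed.

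## References

[1] Y. Chitour, H. Obeid, S. Laghrouche and L. Fridman, "Barrier function-based adaptive continuous higher-order sliding mode controllers with unbounded perturbations," arXiv:2206.10904, version of June 2022.

[2] H. Obeid, L. Fridman, S. Laghrouche and M. Harmouche, "Barrier function-based adaptive sliding mode control," *Automatica*, vol. 93, pp. 540–544, 2018.

[3] A. Ilchmann, E. P. Ryan and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 7, pp. 471–493, 2002.

[4] S. Laghrouche, M. Harmouche, Y. Chitour, H. Obeid and L. Fridman, "Barrier function-based adaptive higher order sliding mode controllers," *Automatica*, vol. 123, 109355, 2021. See also arXiv:2002.10907.

[5] H. Obeid, S. Laghrouche, L. Fridman, Y. Chitour and M. Harmouche, "Barrier function-based variable gain super-twisting controller," arXiv:1909.07467, 2019.

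[6] S. Laghrouche, M. Harmouche and Y. Chitour, "Higher order super-twisting for perturbed chains of integrators," *IEEE Transactions on Automatic Control*, vol. 62, no. 7, pp. 3588–3593, 2017. See also arXiv:1507.07893.

[7] Y. Hong, "Finite-time stabilization and stabilizability of a class of controllable systems," *Systems & Control Letters*, vol. 46, no. 4, pp. 231–236, 2002.

[8] S. M. Ulam, "On some statistical properties of dynamical systems," in *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 3, 1961.

[9] J. M. Danskin, *The Theory of Max-Min*. Springer, 1967.

[10] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*. Springer, 1976.
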